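# Global AUPRC Maximization below the $\epsilon^{-3}$ Barrier for Monotone Single-Index Data

Claude

*Autonomous unpublished manuscript*

***Abstract*—Stochastic methods for maximizing the area under the precision-recall curve (AUPRC) guarantee a stationary point of a surrogate, which gives no bound on the AUPRC itself. We study global maximization when the probability of the positive class is an unknown nondecreasing function of a linear score. The features are $b$-bit integer vectors in dimension $d$ with an arbitrary distribution, and no margin or Lipschitz condition is imposed. Our polynomial-time algorithm returns a linear scorer whose true AUPRC is within $\epsilon$ of optimal, from a sample with $\tilde O(\mathrm{poly}(d)\,\epsilon^{-8/3})$ positive examples in expectation. This count is polylogarithmic in $b$ and in the class imbalance. We also prove two lower bounds, using instances with $b$ up to $1/\epsilon$. For every $\gamma>0$, statistical query algorithms with polynomially many queries need the equivalent of $\epsilon^{-3+\gamma}$ positives. Low-degree tests need $\epsilon^{-5/2+\gamma}$ positives for a testing problem that reduces to AUPRC maximization. Our algorithm thus beats every efficient statistical query method in the worst case, while the exponent 2 available with unlimited computation is out of reach in both restricted models.**

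***Index Terms*—AUPRC, imbalanced classification, single-index models, information-computation gaps**

## I. Introduction

When positive examples are rare, a scoring function is commonly judged by its AUPRC. This measure depends on ranks and is neither smooth nor concave. Algorithms with convergence guarantees therefore optimize a smooth surrogate. The iteration bound for an $\epsilon$-stationary point of that surrogate was lowered from $O(\epsilon^{-5})$ [2] to $O(\epsilon^{-4})$ [3], and then to $O(\epsilon^{-3})$ by Wu, Huang and Huang [1].

These bounds leave the underlying question open, even for the linear models used in the experiments of [1]. How much data does an efficient algorithm need to reach the *best possible AUPRC*?

We study this question when some linear scorer ranks optimally, that is, when
$$\eta(x):=\Pr(y=1\mid x)=\sigma(w^*\cdot x)$$
for an unknown nondecreasing link $\sigma$. This covers logistic and probit models, separable data, and halfspaces with random label noise.

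There are two difficulties. First, the link may jump and the features may live on many scales, so gradient magnitudes carry little information. Second, estimating $\eta$ to mean absolute error $\epsilon$ takes order $\epsilon^{-3}$ examples even in one dimension [25]. A faster method must certify a ranking without estimating the probabilities to the same accuracy.

Our contributions are as follows.

- For this model with $b$-bit features, we give a polynomial-time algorithm, CutAP, that reaches AUPRC within $\epsilon$ of the optimum from $\tilde O(\mathrm{poly}(d)\,\epsilon^{-8/3})$ expected positives (Theorem 1).
- For $b\le\epsilon^{-\beta}$ with $0<\beta\le1$, we prove lower bounds with exponents arbitrarily close to $2+\beta$ for statistical query (SQ) algorithms and $2+\beta/2$ for low-degree tests (Theorem 2). In these models the amount of data must grow polynomially with the precision of the features.

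Our $\epsilon$ is a gap in the true AUPRC, whereas the $\epsilon$ of [1]–[3] is the gradient norm of a surrogate. Those methods also apply to nonlinear and misspecified models, which we do not treat.

## II. Related Work

### A. AUPRC Optimization

The methods of [1]–[3] treat a surrogate of average precision as a coupled compositional problem. Jiang et al. [4] developed variance reduction for this class. For the nonconvex AUPRC surrogate, their guarantees concern stationarity.

### B. Single-Index Models

Han's rank estimator [6] allows an arbitrary monotone link but requires a combinatorial search. The Isotron and its successors [7], [8], [10] are efficient for Lipschitz links and bounded features. Menon et al. [9] connect this model to ranking losses. Wang et al. [11] handle general monotone links under Gaussian features. Using the covariance between labels and features as a weak learner goes back to Kalai [12].

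### C. Noisy Halfspaces and Rescaling

Outlier removal [13] and Forster transforms [15], [16] replace margin assumptions in halfspace learning. In particular, [15] removes the bit length from the sample complexity of learning Massart halfspaces up to the noise bound. Chen et al. [14] turn a region where a halfspace errs into a separating direction, and our cutting step follows that idea. Our two rescaling routines adapt the scatter estimators of Tyler [17] and Maronna [18]. We run the first with noisy weights of either sign. Pooling squared statistics to detect signals too weak to estimate is classical [24].

### D. Computational Lower Bounds

We use the VSTAT oracle of [19] and the samplewise degree of [20]. Diakonikolas et al. [21] proved a gap between $\epsilon^{-1}$ and $\epsilon^{-2}$ for halfspaces with random noise. Our hard instances use moment matching and a polynomial embedding, as in [22]. Sample-based algorithms are also known to beat SQ bounds in tensor PCA [23].

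TABLE I: Exponent of $1/\epsilon$ in the number of positives, for monotone single-index data with $b$ up to $1/\epsilon$

| Algorithms | Exponent | Source |
|---|---|---|
| Unlimited time | at most $2$ | Remark 2 (standard) |
| Low-degree tests | at least $5/2$ | Theorem 2(b) |
| Polynomial time | at most $8/3$ | Theorem 1 |
| SQ, polynomially many queries | at least $3$ | Theorem 2(a) |

## III. The Proposed Method

**Notation:** We observe $n$ independent examples $(x_i,y_i)$ with $y_i\in\{0,1\}$, and $\pi=\Pr(y=1)>0$. We write $y(S)=\sum_{i\in S}y_i$ and $\|v\|_P^2=v^\top Pv$. For a failure probability $\delta$ and a large absolute constant $C_0$, let
$$\Lambda=\lceil C_0d\log(2nb/\delta)\rceil,\qquad \lambda=2^{-\lceil C_0d(b+\log n)\rceil}.$$
The relation $X\lesssim Y$ means $X\le\Lambda^{O(1)}Y$, with an absolute exponent. We assume $\Lambda\le n$, since Theorem 1 is trivial otherwise.

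### A. Preliminaries

Ties in a scorer $h$ are broken by independent uniform variables, which gives the usual interpolation of the precision-recall curve [5]. Let $G_h(t)$ be the probability that an example is positive and lies in the top fraction $t$ under $h$. Recall is $G_h(t)/\pi$ and precision is $G_h(t)/t$. Integration by parts gives
$$\mathrm{AUPRC}(h)=\frac1\pi\int_0^1\frac{G_hG_h'}{t}\,dt=\frac\pi2+\frac1{2\pi}\int_0^1\frac{G_h(t)^2}{t^2}\,dt. \tag{1}$$
The curve $G^*=G_\eta$ dominates all others, so $\eta$ attains the optimum $\mathrm{AUPRC}^*$.

Every such curve is at most $\min(t,\pi)$. Hence, if one curve exceeds another by at most $\epsilon\pi$ everywhere, with $\epsilon\le1$, its value in (1) is larger by at most
$$\frac1\pi\int_0^1\frac{\min(t,\pi)\min(t,\epsilon\pi)}{t^2}\,dt\le\epsilon\,(2+\ln(1/\epsilon)). \tag{2}$$

**Subsamples.** For each $\rho\in\{1,\frac12,\frac14,\dots\}$ with $\rho\ge1/n$, the subsample $\mathcal D_\rho$ keeps every positive and keeps each negative independently with probability $\rho$.

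A candidate $w$ orders a subsample by increasing $w\cdot x$, and we write $\prec$ for this order. A *group* is an interval of the order. A *cyclic interval* of an ordered set may wrap around its end.

The algorithm uses two routines, constructed in Lemmas 1 and 2.

**Balance.** The input consists of matrices $\lambda I\preceq C_e\preceq\lambda^{-1}I$ and weights $Y_e$ of either sign with $A=\sum_eY_e\ge1$. The output is a matrix $P\succeq I$ such that, for all $v\ne0$,
$$\sum_eY_e\,q_e(v)\ge\frac A{2d},\qquad q_e(v):=\frac{\|v\|_{C_e}^2}{\mathrm{tr}(PC_e)\,\|v\|_{P^{-1}}^2}\in[0,1]. \tag{3}$$
It also returns $\omega_e$, the largest integer power of two not exceeding $\mathrm{tr}(PC_e)^{-1/2}$.

**Cap.** The input is a set $U$ of points and a number $\alpha\le1/6$. No labels are used. The output is a *core* $N\subseteq U$, vectors $a_i\in\mathbb R^d$ for $i\in U$, and a matrix $\lambda I\preceq C\preceq\lambda^{-1}I$ with
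$$|U\setminus N|\le\alpha|U|,\qquad\sum_{i\in U}a_i=0,\qquad a_ia_i^\top\preceq C. \tag{4}$$

The *$\alpha$-chain* of $U$ starts at $U^0=U$. Given $U^l$ and its core $N^l$, the set $U^{l+1}$ consists of $U^l\setminus N^l$ together with the first points of $N^l$, up to size $\lfloor3\alpha|U^l|\rfloor$. The chain has at most $\ell=\lfloor\log_2n\rfloor+1$ nonempty sets.

The *sketch* of $U$ is built from its $\frac16$-chain. It assigns to $i\in U$ the concatenated vector
$$\phi_i=\ell^{-1/2}\big((C^l)^{-1/2}a_i^l\big)_l,$$
where $a_i^l=0$ if $i\notin U^l$. Thus $\|\phi_i\|\le1$ and $\sum_i\phi_i=0$. Only the inner products of these vectors are needed, and they are rational.

For a group size $s\ge|U|$, define
$$Z(U)=\min\Big\{\Big\|\sum_{i\in U}y_i\phi_i\Big\|^2,\ \Lambda s\Big\}-\sum_{i\in U}\|\phi_i\|^2y_i(1-\bar y_{-i}), \tag{5}$$
where $\bar y_{-i}$ is the mean label on $U\setminus\{i\}$. We set $Z(U)=0$ if $|U|=1$.

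### B. Turning Inversions into Cuts

A *list* $\mathcal E$ consists of pairs $e=(i,j)$ with $i\prec j$, in which each point occurs at most three times. Put $Y_e=y_i-y_j$ and $x_e=x_i-x_j$, so that $w\cdot x_e\le0$. A nonempty list is *significant* if
$$\sum_eY_e\ge\Lambda^4\sqrt{|\mathcal E|}.$$
A significant list shows that $w$ ranks some points in the wrong order. Algorithm 1 converts it into a hyperplane that separates $w$ from the correct rankers.

**Algorithm 1** Cut

1. **Input:** a candidate $w$ and a significant list $\mathcal E$.
2. Let $A=\sum_{e\in\mathcal E}Y_e$. Run Balance with the weights $Y_e$ and $C_e=x_ex_e^\top+\lambda I$. Put $z=\sum_eY_e\omega_ex_e$.
3. If $z\cdot w\le0$, return $z$. If $0<z\cdot w\le\frac A{20d}\|w\|_{P^{-1}}$, return $z-(z\cdot w)P^{-1}w/\|w\|^2_{P^{-1}}$.
4. Otherwise delete from $\mathcal E$ the upper level set of $e\mapsto\omega_e|w\cdot x_e|$ with the smallest sum of $Y_e$, and go to step 2.

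### C. Finding Inversions: CutAP

Suppose $M$ points are divided into groups of size $\sqrt M$. We want to detect a total variation of $\eta$ within groups of about $M^{5/8}$. This is $M^{1/8}$ per group, far below the label noise $M^{1/4}$, so no single group reveals it. Adding the label-feature covariances of the groups can also fail, because groups without signal may have a much larger scale in the direction $w^*$.

The statistics $Z$ resolve this. Their sum has signal $M^{1/2}M^{1/4}$ and noise $M^{1/4}M^{1/2}$, so it is at the threshold of detection. Used as weights in Balance, they produce a scaling in which the groups with signal are visible in every direction. After this rescaling, the sum of covariances yields a significant list.

**Algorithm 2** CutAP

Draw the subsamples, and run the central-cut ellipsoid method from a ball of radius $2^{O(d(b+\log d))}$. At each center $w$, form the following lists in every $\mathcal D_\rho$. Equal-size sets are matched in order.

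1. **Local lists.** Take groups $B\prec B'$ of equal size, and let $\phi$ be the sketch of $B$. For each upper level set $O\subseteq B$ of $i\mapsto\langle\phi_i,\sum_{j\in B}y_j\phi_j\rangle$, including $O=B$, match $O$ to each cyclic interval of $B'$ of size $|O|$.
2. **Pooled lists.** Take adjacent groups $B_1\prec\dots\prec B_J$ of a common size $s\ge J$, and a level $l$. Let $U_j$ be the $l$-th set in the $\Lambda^{-7}$-chain of $B_j$, with Cap outputs $N_j$, $(a_i)$ and $C_j$. If $\sum_jZ(U_j)\ge1$:
   - Run Balance with the weights $Z(U_j)$ and matrices $C_j$. Put $z=\sum_j\omega_j\sum_{i\in U_j}y_ia_i$.
   - For each upper level set $O$ of $i\mapsto\omega_ja_i^\top Pz$ (where $i\in U_j$) and each offset, form one list. For every $j<J$, pad $O\cap U_j$ to a multiset of size $|U_j|$ with the cyclic interval of $U_j$ starting at that offset, and match it to $U_{j+1}$.
3. If some list is significant, cut with the output of Algorithm 1. Otherwise **output** $w$.

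### D. Convergence Analysis

**Assumption 1:** $\eta(x)=\sigma(w^*\cdot x)$ for some $w^*\in\mathbb R^d$ and some nondecreasing $\sigma:\mathbb R\to[0,1]$.

**Assumption 2:** The features lie in $\mathbb Z^d\cap[-2^b,2^b]^d$, with $b\ge1$.

**Remark 1:** Condition on the features, the tie-breakers and the membership of one $\mathcal D_\rho$. Its labels are then independent, with means $\eta_i=\eta_\rho(x_i)$, where $\eta_\rho=\eta/(\eta+\rho(1-\eta))$. This is a strictly increasing function of $\eta$. The lemmas below use this conditioning.

Define the set of correct rankers and the deviation of a set by
$$\mathcal K=\{v:\|v\|_\infty\le R_0,\ \ v\cdot(x_i-x_j)\ge1\text{ whenever }\eta(x_i)>\eta(x_j)\},$$
$$D(U)=\min_c\sum_{i\in U}|\eta_i-c|.$$
A multiple of $w^*$ satisfies the pairwise constraints. By Cramer's rule, so does a vector with entries at most $d!\,2^{(b+1)d}$. After multiplying it by $1+d2^{b+1}$, the unit cube around it also satisfies them. Thus $\mathcal K$ has volume at least 1 for some $R_0=2^{O(d(b+\log d))}$.

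The choice of $\lambda$ ensures $\sqrt\lambda\,\|(v,-v\cdot x)\|\le1/n$ for $v\in\mathcal K$ and $x$ in the convex hull of the data.

**Lemma 1:** Balance can be implemented in time polynomial in its input length and $\sum_e|Y_e|$.

**Lemma 2:** For $\alpha\in\{1/6,\Lambda^{-7}\}$, Cap can be implemented in polynomial time so that, for all $v\in\mathcal K$,
$$\sum_{i\in U}\eta_i\,a_i\cdot v\ge\frac\alpha{64d}\,D(N)\,\|v\|_C. \tag{6}$$
Moreover, chains and sketches satisfy
$$D(U^l)\le\tfrac32\big(D(N^l)+D(U^{l+1})\big),\qquad \frac{D(U)}\Lambda\le\Big\|\sum_{i\in U}\eta_i\phi_i\Big\|\le D(U). \tag{7}$$

**Lemma 3:** Let $\tilde D(U)=\min\{D(U),\sqrt{\Lambda s}\}$. Then
$$\frac{\tilde D(U)^2}{20\Lambda^2}-9\Lambda^2\le\mathbb EZ(U)\le4\tilde D(U)^2+9\Lambda^2,$$
and $Z(U)-\mathbb EZ(U)$ has subexponential norm $O(|U|+\tilde D(U)\sqrt{|U|})$.

The next two lemmas hold for all $w$ and $\rho$ simultaneously, on an event of probability at least $1-\delta/2$.

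**Lemma 4:** Given a significant list from Algorithm 2, Algorithm 1 stops after $O(d\log n)$ rounds. Its output $g$ satisfies $g\cdot w\le0<g\cdot v$ for all $v\in\mathcal K$.

**Lemma 5:** Suppose no list is significant. For any top segments $T\subseteq R$ of $\mathcal D_\rho$, there is $\vartheta\in[0,1]$ with
$$\sum_{i\in R\setminus T}(\eta_i-\vartheta)_++\sum_{i\in T}(\vartheta-\eta_i)_+\lesssim|R|^{5/8}. \tag{8}$$

**Theorem 1:** Suppose Assumptions 1 and 2 hold. There is an absolute constant $c$ such that, with probability at least $1-\delta$, CutAP stops in time $\mathrm{poly}(n,d,b)$ and its output $w$ satisfies
$$\sup_t\frac{G^*(t)-G_w(t)}\pi\le\frac{\Lambda^c}{(n\pi)^{3/8}},\qquad \mathrm{AUPRC}^*-\mathrm{AUPRC}(w)\le\frac{\Lambda^c}{(n\pi)^{3/8}}.$$
Hence $n\pi=\big(d\log\frac{2b}{\pi\epsilon\delta}\big)^{O(1)}\epsilon^{-8/3}$ expected positives suffice for error $\epsilon$. The algorithm does not need to know $\pi$.

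**Remark 2:** With unlimited time the exponent drops to 2, by the usual uniform convergence argument. For all $T\subseteq R$ as above, let $T'$ be the top $|T|$ points of $R$ under any other linear scorer, and test the list that matches $T'\setminus T$ to $T\setminus T'$. With high probability $w^*$ passes all these tests. For any $w$ that passes, taking $T'$ from $w^*$ gives (8) with $|R|^{1/2}$ on the right. The proof of Theorem 1 then applies unchanged.

## IV. Lower Bounds

An SQ algorithm submits functions $\varphi(x,y)\in[0,1]$. The oracle $\mathrm{VSTAT}(n)$ returns $\mu=\mathbb E\varphi$ up to an adversarial error of $\max\{1/n,\sqrt{\mu(1-\mu)/n}\}$, the accuracy of $n$ examples [19].

A statistic has *samplewise degree* $r$ if it is a sum of arbitrary functions of at most $r$ examples each [20]. This includes all polynomials of degree $r$ in the data.

**Theorem 2:** Fix $\beta\in(0,1]$ and $\gamma\in(0,\beta/2)$. For all sufficiently small $\epsilon$ and all $\pi\le1/4$, there are a distribution $\mathbb P_0$ and a random distribution $\mathbb P$, with the same known feature marginal and the same positive rate $\pi$. With probability $1-o(1)$ as $\epsilon\to0$, $\mathbb P$ satisfies Assumptions 1 and 2 with $d=\mathrm{polylog}(1/\epsilon)$ and $b\le\epsilon^{-\beta}$. The following hold.

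**(a)** Let $n\pi\le\epsilon^{-2-\beta+\gamma}$. For every algorithm making at most $\epsilon^{-\ln(1/\epsilon)}$ queries, there are valid $\mathrm{VSTAT}(n)$ answers for $\mathbb P$ under which its output $h$ has $\mathrm{AUPRC}(h)<\mathrm{AUPRC}^*-\epsilon$ with probability $1-o(1)$. The scorer $h$ need not be linear.

**(b)** Let $n\pi\le\epsilon^{-2-\beta/2+\gamma}$. Every statistic $\Phi$ of samplewise degree at most $\ln^2(1/\epsilon)$ satisfies
$$\big|\mathbb E\,\mathbb E_{\mathbb P^n}\Phi-\mathbb E_{\mathbb P_0^n}\Phi\big|\le o(1)\sqrt{\mathrm{Var}_{\mathbb P_0^n}\Phi}.$$
In contrast, any learner that reaches $\mathrm{AUPRC}^*-\epsilon$ distinguishes $\mathbb P$ from $\mathbb P_0$, using $O(\epsilon^{-2}/\pi)$ further examples and polynomially many evaluations of its scorer.

For $\beta=1$ and any fixed $\pi$, Theorem 1 solves these instances with $\tilde O(\epsilon^{-8/3})$ positives. This does not contradict (a). CutAP relies on the independence of sampling errors across groups, which the oracle does not provide.

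## V. Conclusion

When the optimal ranking is linear, the true AUPRC can be maximized in polynomial time with exponent $8/3$, for any distribution of $b$-bit features. This is below both the cost of estimating the class probabilities and the SQ barrier.

The result is theoretical, and the polynomial in $d$ has high degree. The lower bounds hold in restricted models and use features of high precision. We have not determined the exact polynomial-time exponent: our upper bound is $8/3$ and our low-degree lower bound is $5/2$.

## Appendix

### A. Proofs of Lemmas 1–3

**Proof of Lemma 1.** Let $W=\sum_e|Y_e|$ and
$$\Psi(P)=\sum_eY_e\ln\mathrm{tr}(PC_e)-\frac Ad\ln\det P.$$
We have $|\ln\mathrm{tr}(PC_e)-\ln\mathrm{tr}P|\le\ln(1/\lambda)$. With the AM–GM inequality, this gives $\Psi(P)\ge\Psi(I)-2W\ln(1/\lambda)$ for all $P\succ0$.

Start at $P=I$. Condition (3) is a matrix inequality, so symmetric Gaussian elimination either verifies it or finds a violating $v$. In the second case add $h\,vv^\top/\|v\|_{P^{-1}}^2$ to $P$, where $h=1/(4dW)$. The change in $\Psi$ is
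$$\sum_eY_e\ln(1+hq_e(v))-\frac Ad\ln(1+h)\le-\frac{hA}{2d}+h^2W\le-\frac1{16d^2W}.$$
Since $P\succeq I$, we can round $P$ upward in the Loewner order to a grid of mesh $1/\mathrm{poly}(d,W)$ and keep half of this decrease. The number of steps and the bit lengths are therefore polynomial. ∎

**Proof of Lemma 2.** Let $\hat x_i=(x_i,1)$ and $\kappa=4(d+1)/\alpha$. For weights $k$, put
$$F(k)=\lambda I+\frac\kappa{|U|}\sum_ik_i^2\hat x_i\hat x_i^\top.$$
For a matrix $\Sigma$, let $k_i(\Sigma)$ be the largest number in $\{1,\frac12,\frac14,\dots\}$ with $k_i\|\hat x_i\|_{\Sigma^{-1}}\le1$. Iterate $\Sigma\mapsto\Sigma'=F(k(\Sigma))$, starting from $F(\mathbf 1)$.

The map is monotone, so the iterates decrease while staying above $\lambda I$. Stop when $\det\Sigma'\ge\frac12\det\Sigma$. This happens after polynomially many steps and implies $\Sigma/2\preceq\Sigma'\preceq\Sigma$.

Let $k=k(\Sigma)$ and $N=\{i:k_i=1\}$. Outside $N$ we have $k_i\|\hat x_i\|_{\Sigma^{-1}}>1/2$, so
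$$\frac{\kappa\,|U\setminus N|}{4|U|}\le\mathrm{tr}(\Sigma^{-1}\Sigma')\le d+1.$$
Let $\bar x$ be the $k$-weighted mean of the $x_i$. Set $a_i=k_i(x_i-\bar x)$, and define $C$ by $\|v\|_C=\|(v,-v\cdot\bar x)\|_\Sigma$. Then (4) holds.

For (6), put $f_i=a_i\cdot v$. Since $v\in\mathcal K$, the numbers $\eta_i$ and $v\cdot x_i$ are similarly ordered. Hence there is $\theta$ with $(\eta_i-\theta)f_i\ge0$ for all $i$. Apply Chebyshev's sum inequality with weights $k_i$ to the positive parts of $\eta_i-\theta$ and $v\cdot(x_i-\bar x)$, and then to their negative parts. Since $\sum_if_i=0$, we obtain
$$\sum_i\eta_if_i=\sum_i|\eta_i-\theta||f_i|\ge\frac{\sum_ik_i|\eta_i-\theta|}{|U|}\cdot\frac{\sum_i|f_i|}2\ge\frac{D(N)\sum_i|f_i|}{2|U|}.$$
This proves (6) if $D(N)=0$. Otherwise two core points have different $\eta_i$, so $\sum_i|f_i|\ge1$. From $\Sigma\preceq2\Sigma'$ and $|f_i|\le\|v\|_C$,
$$\|v\|_C\le2\sqrt\lambda\,\|(v,-v\cdot\bar x)\|+\frac{2\kappa}{|U|}\sum_i|f_i|\le\frac{4\kappa}{|U|}\sum_i|f_i|.$$
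As $\kappa\le8d/\alpha$, (6) follows.

For (7), note that if $c,c'$ are medians of $\eta_i$ on sets $S,S'$, then
$$|S\cap S'|\,|c-c'|\le D(S)+D(S').$$
The overlap $N^l\cap U^{l+1}$ is at least twice as large as $U^l\setminus N^l$. Measuring deviations on $U^l$ from the median of $N^l$ therefore gives the first inequality in (7).

Next let $c_l$ be a median on $N^l$. The cores cover $U$, the sizes $|U^l|$ at least halve at each step, and $|N^l\cap N^{l+1}|\ge|U^{l+1}|/2$. Therefore
$$D(U)\le\sum_lD(N^l)+\sum_l2|U^{l+1}|\,|c_l-c_{l+1}|\le9\sum_lD(N^l).$$
For the $\frac16$-chain, (6) gives $\|(C^l)^{-1/2}\sum_i\eta_ia_i^l\|\ge D(N^l)/(384d)$. Thus $\|\sum_i\eta_i\phi_i\|\ge D(U)/(3456\,d\ell)\ge D(U)/\Lambda$. The upper bound follows from $\sum_i\phi_i=0$ and $\|\phi_i\|\le1$. ∎

**Proof of Lemma 3.** We may assume $t=|U|\ge2$. Put
$$\mu=\Big\|\sum_i\eta_i\phi_i\Big\|,\qquad\zeta=\sum_i(y_i-\eta_i)\phi_i,\qquad\tilde\mu=\min\{\mu,\sqrt{\Lambda s}\}.$$
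By (7), $\tilde D/\Lambda\le\tilde\mu\le\tilde D$. McDiarmid's inequality gives $\Pr(\|\zeta\|>\sqrt t+x)\le e^{-2x^2/t}$.

Without truncation, the expectation of (5) is
$$\mu^2+\sum_i\|\phi_i\|^2\eta_i(\bar\eta_{-i}-\eta_i).$$
The sum has absolute value at most $4D(U)\le4\Lambda\mu$.

If $\mu\le\frac12\sqrt{\Lambda s}$, truncation occurs with probability at most $n^{-2}$ and changes the expectation by at most 1. Hence $|\mathbb EZ-\mu^2|\le\mu^2/2+9\Lambda^2$.

Otherwise the first term of (5) is at least $\Lambda s/16$ with probability at least $0.9$, and the subtracted term lies in $[0,s]$. Hence $\Lambda s/20\le\mathbb EZ\le\Lambda s$. Both cases give the stated bounds.

Finally, $|Z-\tilde\mu^2|\le2\tilde\mu\|\zeta\|+\|\zeta\|^2+t$, which bounds the subexponential norm. ∎

### B. Proofs of Lemmas 4 and 5

**The good event.** For a run of groups as in step 2 of Algorithm 2, let $s_l$ be the common size of the level-$l$ sets $U_j$, and let $E_l=\sum_j\tilde D(U_j)^2$. With probability at least $1-\delta/2$, the following hold throughout:
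$$\Big|\sum_ec_e(Y_e-\mathbb EY_e)\Big|\le\Lambda^3\sqrt{|\mathcal E|},\qquad\Big\|\sum_{i\in B}(y_i-\eta_i)\phi_i\Big\|\le\Lambda^3\sqrt{|B|}, \tag{9}$$
$$\Big|\sum_j\omega_j\sum_{i\in U_j}(y_i-\eta_i)\,a_i\cdot v\Big|\le\Lambda^3\sqrt{Js_l}\,\|v\|_{P^{-1}}, \tag{10}$$
$$\Big|\sum_jc_j\big(Z(U_j)-\mathbb EZ(U_j)\big)\Big|\le\Lambda^3\big(s_l\sqrt J+\sqrt{s_lE_l}\big). \tag{11}$$
Here $v\neq0$ is arbitrary and $\mathcal E$ is any list of Algorithm 2. The coefficients $c_e$ equal $1$, $q_e(v)$ or $\omega_ex_e\cdot v/\|v\|_{P^{-1}}$ on a sublist reached by Algorithm 1, and vanish elsewhere. The coefficients $c_j$ equal $1$ or $q_j(v)$.

To prove this, let $w$, $v$, the matrices $P$ and the directions defining level sets range over all possible values. The resulting family does not depend on the labels. We count it using the fact that $m\ge2$ affine functions of $p$ variables have $m^{O(p)}$ sign patterns.

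- There are $n^{O(d)}$ orders, and polynomially many groups, levels and offsets. These determine all chains and sketches.
- A local level set has $n^{O(d\ell)}$ possibilities.
- A weight vector $\omega$ is determined by comparing the linear forms $\mathrm{tr}(PC_e)$ with $\mathrm{poly}(n,b)$ powers of four. It has $(nb)^{O(d^2)}$ possibilities.
- Given the weights, each remaining level set is a sign pattern of functions that are affine in one vector, or in $(vv^\top,P)$ after rescaling. This includes the level sets of the coefficients above. Each has $n^{O(d^2)}$ possibilities.
- Algorithm 1 makes $O(d\log n)$ deletions. The proof of this below does not use the good event.

The logarithm of the total count is $O(d^3\log^2(nb))$.

For each fixed set, apply Hoeffding's inequality, McDiarmid's inequality, or Bernstein's inequality in the following form [27]. For independent centered $X_j$ and $t\ge1$, with probability at least $1-2e^{-t}$,
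$$\Big|\sum_jX_j\Big|\le O(t)\Big(\sum_j\|X_j\|_{\psi_1}^2\Big)^{1/2}.$$
Take a union bound over the sets and over $\rho$. Integrating over level sets extends the bounds to coefficients in $[-1,1]$, which gives (9)–(11).

**Proof of Lemma 4.** If step 4 is reached, the numbers $t_e=\omega_e|w\cdot x_e|/\|w\|_{P^{-1}}\in[0,1]$ satisfy $\sum_eY_et_e<-A/(20d)$. Some upper level set then has sum below $-A/(20d)$, so the deletion multiplies $A$ by at least $1+1/(20d)$. Since $1\le A\le3n$, there are $O(d\log n)$ rounds.

Because $A$ only increases, the error in the first bound of (9) is always at most $A/\Lambda\le A/(90d)$. In particular some $\mathbb EY_e\neq0$, so $0\notin\mathcal K$.

Fix $v\in\mathcal K$. By (3) and (9), $\sum_e\mathbb EY_e\,q_e(v)\ge A/(3d)$. If $\mathbb EY_e\ne0$, then $x_e\cdot v$ has the same sign as $\mathbb EY_e$, and $|x_e\cdot v|\ge1\ge\sqrt\lambda\|v\|$. Thus
$$\mathbb EY_e\,\frac{\omega_e\,x_e\cdot v}{\|v\|_{P^{-1}}}\ge\frac{|\mathbb EY_e|\sqrt{q_e(v)}}{2\sqrt2}\ge\frac{\mathbb EY_e\,q_e(v)}3.$$
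Summing and using (9) again gives $z\cdot v\ge\frac A{10d}\|v\|_{P^{-1}}$.

The output of step 3 has $g\cdot w\le0$. By Cauchy–Schwarz, its correction term changes the inner product with $v$ by at most $\frac A{20d}\|v\|_{P^{-1}}$. Hence $g\cdot v>0$. ∎

**Proof of Lemma 5.** We use the following fact twice. If $|\psi_i|\le H$ and $\sum_ir_i=0$, integration over levels shows that some upper level set $O$ of $\psi$ has
$$\sum_{i\in O}r_i\ge\frac1{2H}\sum_i\psi_ir_i. \tag{12}$$

*Step 1: local lists.* Let $B_1\prec\dots\prec B_J$ be adjacent groups of any common size $s$. Let $\theta_j$ be the mean of $\eta_i$ on $B_j$, and let $\bar\theta_j=\max_{j'\le j}\theta_{j'}$. The lists with $O=B$ and (9) give
$$\bar\theta_j-\theta_j\le2\Lambda^4/\sqrt s. \tag{13}$$

For $j<J$, put $z=\sum_{B_j}y_i\phi_i$. Apply (12) with $\psi_i=\langle\phi_i,z\rangle$ and $r_i=y_i-y(B_j)/s$. It gives a level set with $y(O)-|O|\,y(B_j)/s\ge\|z\|/2$.

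By averaging, some cyclic interval of $B_{j+1}$ of size $|O|$ has label sum at most $|O|\,y(B_{j+1})/s$. The corresponding list is not significant, so
$$\|z\|\le2\big(y(B_{j+1})-y(B_j)\big)_++2\Lambda^4\sqrt s.$$
With (7), (9) and (13), this yields
$$D(B_j)\lesssim s(\bar\theta_{j+1}-\bar\theta_j)+\sqrt s\qquad(j<J). \tag{14}$$

*Step 2: pooled lists.* We claim that, if $J\le s$,
$$E_0=\sum_j\tilde D(B_j)^2\le\Lambda^{20}s^{3/2}. \tag{15}$$
Suppose not. Choose the nonempty level $l$ that maximizes $E_l/\sqrt{s_l}$. With $\alpha=\Lambda^{-7}$, we have
$$E_l\ge\Lambda^{20}s\sqrt{s_l},\qquad E_{l+1}\le\sqrt{3\alpha}\,E_l.$$
The error in (11) and the total bias $9\Lambda^2J$ from Lemma 3 add up to at most $3\Lambda^{-7}E_l$. Hence $\sum_jZ(U_j)\ge E_l/(40\Lambda^2)\ge1$, and Balance is run.

Fix $v\in\mathcal K$ and write $q_j=q_j(v)$. By (3), (11) and Lemma 3,
$$\sum_j\tilde D(U_j)^2q_j\ge\frac{E_l}{640\,d\Lambda^2}\ge\frac{E_l}{\Lambda^3}.$$
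By (7), the left side is at most $\frac92\sum_j\tilde D(N_j)^2q_j+\frac92E_{l+1}$. The last term is at most $E_l/(2\Lambda^3)$. Since $\tilde D\le\sqrt{\Lambda s}$ and $q_j\le1$,
$$\sum_jD(N_j)\sqrt{q_j}\ge\frac{E_l}{9\Lambda^3\sqrt{\Lambda s}}\ge\Lambda^{16}\sqrt{ss_l}.$$
Now (6) and (10) show that the pooled vector $z$ satisfies
$$\|z\|_P\ge\frac{z\cdot v}{\|v\|_{P^{-1}}}\ge\Big(\frac{\alpha\Lambda^{16}}{128d}-\Lambda^3\Big)\sqrt{ss_l}\ge\Lambda^7\sqrt{ss_l}. \tag{16}$$

On the other hand, $\psi_i=\omega_ja_i^\top Pz$ is bounded by $\|z\|_P$ and sums to zero on each $U_j$. Apply (12) with labels centered within each $U_j$. Writing $o_j=|O\cap U_j|/s_l$, we obtain a level set with
$$\sum_j\big[y(O\cap U_j)-o_j\,y(U_j)\big]\ge\|z\|_P/2.$$
Averaged over offsets, the corresponding list has sum
$$\sum_{j<J}\big[y(O\cap U_j)+(1-o_j)\,y(U_j)-y(U_{j+1})\big]\ge\|z\|_P/2-2s_l,$$
because the terms $y(U_j)-y(U_{j+1})$ telescope. None of these lists is significant, so $\|z\|_P\le2\Lambda^4\sqrt{Js_l}+4s_l$. This contradicts (16) and proves (15).

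By (15) and Cauchy–Schwarz, the groups with $D(B_j)\le\sqrt{\Lambda s}$ have total deviation $\lesssim s^{5/4}$. There are $\lesssim\sqrt s$ other groups. By (14) and $D(B_J)\le s$, their total deviation is $\lesssim s$. Therefore
$$\sum_jD(B_j)\lesssim s^{5/4}. \tag{17}$$

*Step 3: choosing the threshold.* Let $s=\lceil\sqrt{|R|}\rceil$, and divide $R$ into groups of size $s$ aligned with the lower end of $T$. Then $J\le s$. Fewer than $2s$ points are left over, and each contributes at most 1 to (8).

Let $\Delta=2\Lambda^4/\sqrt s$. Let $\vartheta_0$ be the largest $\theta_j$ outside $T$, or 0 if there is none. By (13), groups inside $T$ have $\theta_j\ge\vartheta_0-\Delta$. Call $B_j$ *near* if $|\bar\theta_j-\vartheta_0|\le\Delta$. The near groups are consecutive.

Take any $\vartheta\in[\vartheta_0-\Delta,\vartheta_0]$. A group that is not near has its mean on the correct side of $\vartheta$, so it contributes at most $2D(B_j)$ to (8). A near group contributes at most $2D(B_j)+s\Delta$.

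Merge the near groups into large groups of size $s'=s\lceil\sqrt s\rceil$, again aligned with the lower end of $T$. Apply the preceding bound to the unmerged near groups and to those in the last large group. Beyond (17), this costs at most $3s'\Delta\lesssim s$.

There are at most $\sqrt s$ large groups, and their means lie in an interval of length $3\Delta$. By (14) at size $s'$, all but the last have total deviation
$$\lesssim s'\Delta+\sqrt s\sqrt{s'}\lesssim s^{5/4}.$$

Finally, let $\vartheta$ be the maximum of $0$, $\vartheta_0-\Delta$ and the means of the large groups outside $T$. By (13) at size $s'$, large groups inside $T$ have mean at least $\vartheta-2\Lambda^4/\sqrt{s'}$. This adds $\lesssim|R|/\sqrt{s'}\le s^{5/4}$. All contributions are $\lesssim s^{5/4}\lesssim|R|^{5/8}$. ∎

### C. Proof of Theorem 1

By Lemma 4, each cut preserves $\mathcal K$, which has volume at least 1. The ellipsoid method therefore stops in polynomial time [26], at a $w$ for which Lemma 5 holds. It remains to pass from the subsamples to the population. We may assume $m:=n\pi\ge\Lambda$.

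Let $\mu$ be the nonatomic law of a feature vector together with its tie-breaker. Define $d\mu_+=\eta\,d\mu$ and $\mu_\rho=\mu_++\rho(\mu-\mu_+)$.

Intersections of three halfspaces, with ties split by the tie-breaker, form a class of VC dimension $O(d)$. By the relative VC inequalities [28], the following holds with probability at least $1-\delta/2$. For every such set $S$ and every $\rho$, each of $|S\cap\mathcal D_\rho|$ and $n\mu_\rho(S)$ is at most twice the other plus $\Lambda$.

Let $T\subseteq R$ be population top sets of $w$ with $\mu(R)\le2\mu(T)$. Choose the largest available $\rho$ with $\rho\mu(T)\le8\pi$. Then $\mu_\rho(R)\le17\pi$, so $|R\cap\mathcal D_\rho|=O(m)$. Apply Lemma 5, and apply the VC bound to each level set of its summands. This gives $\vartheta\in[0,1]$ with
$$\int_{R\setminus T}(\eta_\rho-\vartheta)_+\,d\mu_\rho+\int_T(\vartheta-\eta_\rho)_+\,d\mu_\rho\le\epsilon_0\pi,\qquad\epsilon_0=\Lambda^{O(1)}m^{-3/8}. \tag{18}$$
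We may assume $\epsilon_0\le1$.

Take $H\subseteq R\setminus T$ and $L\subseteq T$ with $\mu(H)=\mu(L)$. Since $\eta_\rho\,d\mu_\rho=d\mu_+$, (18) implies
$$(1-\vartheta+\vartheta\rho)\big(\mu_+(H)-\mu_+(L)\big)\le\epsilon_0\pi.$$
If $\rho=1$, the first factor equals 1. Otherwise $\mu_\rho(T)\ge\rho\mu(T)>4\pi$, while (18) gives $\vartheta\mu_\rho(T)\le2\pi$, so $\vartheta\le1/2$. In both cases
$$\mu_+(H)-\mu_+(L)\le2\epsilon_0\pi. \tag{19}$$

Now let $S$ be any set of mass $t\ge1/n$, and let $R_k$ be the top set of mass $\min(1,2^kt)$. If $S\subseteq R_{k+1}$, replace $S\setminus R_k$ by a subset of $R_k\setminus S$ of equal mass. By (19), this loses at most $2\epsilon_0\pi$ of positive mass. After at most $\ell$ replacements we reach $R_0$, up to a null set.

Hence $G^*(t)-G_w(t)\le2\ell\epsilon_0\pi$. For $t<1/n$, the difference is at most $\pi/m$. This proves the first bound, and (2) gives the second. ∎

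### D. Proof of Theorem 2

The construction hides a rare set of certain positives in each of many groups. The link is adjusted so that the group means reveal nothing, and the rare sets are placed so that their contributions cancel across groups. Constants $C$ below may depend on $\beta$ and $\gamma$.

**Construction.** Let $L=\lceil12/\gamma\rceil$ and
$$Q=\lfloor\epsilon^{-1/(1+2/L)}\rfloor,\quad r=2\lceil\ln^2(1/\epsilon)\rceil,\quad k=r^4,\quad K=\lfloor Q^\beta/k^3\rfloor,\quad p=k^2/Q.$$
Call vectors in $\{\pm1\}^k$ *separated* if their pairwise inner products are at most $k/(2r)$ in absolute value. The Gram matrix of at most $r$ separated vectors is at least $(k/2)I$.

By Hoeffding's inequality, $r$ uniform vectors fail to be separated with probability at most
$$\varsigma=r^2e^{-r^2/8}=Q^{-\omega(r)}.$$
The same estimate shows that separated vectors $c_1,\dots,c_K$ exist. Fix them.

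Let $\mathsf T$ be the Chebyshev polynomial of degree $L$. Define
$$F(\tau,\psi)=\big(\mathsf T(\tau)-\psi\big)\big(\mathsf T(\tau-1/Q)-\psi\big),\qquad\chi(\tau,\psi)=\mathbf 1\{F(\tau,\psi)\le0,\ |\psi|\le\tfrac12\}.$$
For $|\psi|\le1/2$, the polynomial $\mathsf T-\psi$ has $L$ simple roots $a\in(-1,1)$, with gaps bounded below independently of $\psi$. Thus $\chi(\cdot,\psi)$ is the indicator of the $L$ disjoint intervals $[a,a+1/Q]$.

By Newton's identities, the power sums of these roots of degree below $L$ do not depend on $\psi$. Consequently,
$$\int\chi(\tau,\psi)\,\tau^e\,d\tau\ \text{ is the same for all }|\psi|\le\tfrac12\qquad(0\le e<L). \tag{20}$$
For fixed $\tau$, the function $\chi(\tau,\cdot)$ is the indicator of an interval of length at most $C/Q$.

Draw independent vectors $v\sim\mathcal N(0,I_k/k)$ and $u\sim\mathcal N(0,I_k/(16k^2))$. With $g$ uniform on $\{\pm1\}^k$, put
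$$\tau_j=Q^{1/L}\,v\cdot c_j,\qquad\bar\chi(\tau)=\mathbb E_g\,\chi(\tau,u\cdot g).$$
Condition $u$ on the event that $\|u\|_1\le1/2$ and $\sup_\tau\bar\chi(\tau)\le p$.

This event has probability $1-o(1)$. The first condition follows from the law of large numbers. For the second, take at most $r$ separated vectors $g_i$. Then $(u\cdot g_i)_i$ is the sum of a Gaussian vector and independent $\mathcal N(0,1/(32k))$ coordinates. So for an interval $I$ of length $2C/Q$,
$$\mathbb E_u\big[\Pr\nolimits_g(u\cdot g\in I)^r\big]\le(C'\sqrt k/Q)^r+\varsigma.$$
Markov's inequality and a union bound over $O(Q)$ such intervals give the claim.

Let $\theta_j=\frac14+\frac j{4K}$, and define $\pi'\le4\pi$ by $\pi=\pi'\sum_j\theta_j/K$. With probability $1-\pi'$, an example is a fixed negative point. Otherwise it is a uniform pair $(j,g)\in[K]\times\{\pm1\}^k$. Its label has mean $\theta_j$ under $\mathbb P_0$. Under $\mathbb P$ the mean is $\theta_j+f(j,g)$, where
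$$f(j,g)=(1-\theta_j)\,\frac{\chi(\tau_j,u\cdot g)-\bar\chi(\tau_j)}{1-\bar\chi(\tau_j)}.$$
Call a point *marked* if $\chi=1$. Marked points have $\eta=1$. The other points of group $j$ share a value of $\eta$ in $[\theta_j-p,\theta_j]$, and these values increase with $j$. Each group mean remains exactly $\theta_j$.

**The model assumptions.** Represent $(j,g)$ by all monomials of degree at most $2L$ in $(c_j,g)$, multiplied by $2^{k^2(K-j)}$. Give the fixed negative point its own coordinate. Then $d=\mathrm{polylog}(1/\epsilon)$ and $b\le Kk^2\le\epsilon^{-\beta}$. The score
$$-2^{k^2(K-j)}F(\tau_j,u\cdot g)$$
is linear in these features, and the fixed point can be given the lowest score.

With probability $1-o(1)$, every $\tau_j$ satisfies $|\tau_j|\le Q$ and is at distance at least $2^{-3k}$ from all $2L\,2^k$ roots of the polynomials $F(\cdot,u\cdot g)$. On this event, all unmarked points have $2^{-k^2/2}<F<2^{k^2/2}$. Their scores lie in disjoint negative bands that increase with $j$, while marked points have nonnegative scores. Thus Assumption 1 holds.

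**The gain from finding marked points.** Given $u$, let $S=\sum_{j\le K/2}\bar\chi(\tau_j)$. The function $\bar\chi$ is supported on $[-2,2]$ and has integral $L/Q$, so $\mathbb ES=\Theta(KQ^{-1-1/L})$.

On this support, the joint density of two distinct $\tau_j$ is $1+o(1)$ times the product of their densities. The diagonal terms of $\mathbb ES^2$ total at most $p\,\mathbb ES=o((\mathbb ES)^2)$. So with probability $1-o(1)$, the marked points in the lower half of the groups have mass $\Theta(\pi Q^{-1-1/L})$.

Let $G_0^*$ be the optimal curve under $\mathbb P_0$. Ranking by $j$ attains it under $\mathbb P$ too, so $G^*\ge G_0^*$. For $t\in[\pi'/4,\pi'/3]$, exchange unmarked points of the top set for the marked points just counted. This gives $G^*(t)-G_0^*(t)=\Omega(\pi Q^{-1-1/L})$ on that range, where also $G_0^*(t)\ge t/4$.

By (1), the optimum under $\mathbb P$ exceeds that under $\mathbb P_0$ by $\Omega(Q^{-1-1/L})$, which is larger than $\epsilon(3+\ln(1/\epsilon))$. By (2), every $h$ with $\mathrm{AUPRC}(h)\ge\mathrm{AUPRC}^*-\epsilon$ under $\mathbb P$ must therefore satisfy
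$$G_h(t)>G_0^*(t)+\epsilon\pi\quad\text{for some }t. \tag{21}$$

**Lemma 6:** Let $t\le r$, and let $g_1,\dots,g_t$ be separated. Suppose exactly $\nu$ values occur once among $j_1,\dots,j_t$. Then
$$\Big|\mathbb E_{u,v}\prod_{i=1}^tf(j_i,g_i)\Big|\le(Cp)^t\,p^\nu.$$

*Proof.* Fix $u$. The distinct variables $\tau_{j_i}$ can be written as a Gaussian vector plus independent $\mathcal N(0,Q^{2/L}/2)$ coordinates. Condition on the first summand, so that the expectation factorizes over groups.

Consider a group that occurs once. The function $\chi(\cdot,u\cdot g_i)-\bar\chi$ is supported on $[-2,2]$ and has $L_1$ norm at most $2L/Q$. By (20), it is orthogonal to polynomials of degree below $L$.

The conditional density of $\tau_{j_i}$ is at most 1 and has $L$-th derivative at most $C/Q$. By Taylor's theorem, the expectation of $\chi-\bar\chi$ is at most $C/Q^2$ in absolute value. The factor $1/(1-\bar\chi)$ changes this by at most $Cp/Q$. Each such group thus contributes a factor of at most $Cp^2$.

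Bound each remaining factor by $\chi+p$. Now fix the $\tau_j$ and integrate over $u$, removing its conditioning at the cost of a factor 2. By the decomposition of $(u\cdot g_i)_i$ used above, the remaining indicators are conditionally independent, each with mean at most $C\sqrt k/Q\le p$. Their contribution is at most $2(2p)^{t-\nu}$. ∎

**Proof of (a).** A more accurate answer is also valid for smaller $n$, so take $n\pi=\epsilon^{-2-\beta+\gamma}$. Fix a query $\varphi$ with mean $\mu_0$ under $\mathbb P_0$ and mean $\mu$ under $\mathbb P$. Put
$$\xi(j,g)=\varphi((j,g),1)-\varphi((j,g),0),\qquad a_j^2=\mathbb E_g\,\xi(j,g)^2.$$
Then $\mu-\mu_0=\pi'\,\mathbb E_{j,g}[\xi f]$. Both labels have null probability at least $1/4$ on every pair $(j,g)$, so
$$\mu_0(1-\mu_0)\ge\frac{\pi'\|a\|^2}{8K}.$$

Expand the $r$-th power of $\mu-\mu_0$. Apply Lemma 6 to separated tuples and Cauchy–Schwarz to the others:
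$$\mathbb E\Big(\frac{\mu-\mu_0}{\pi'}\Big)^r\le\Big(\frac{Cp}K\Big)^r\sum_{j_1,\dots,j_r}p^\nu\prod_ia_{j_i}+\sqrt\varsigma\,\Big(\frac{\|a\|}{\sqrt K}\Big)^r.$$
Split the sum according to the at most $r^r$ patterns of equalities among the indices. A singleton contributes $p\sum_ja_j\le\|a\|$. A block of size $e\ge2$ contributes $\sum_ja_j^e\le\|a\|^e$. Hence
$$\big(\mathbb E|\mu-\mu_0|^r\big)^{1/r}\le\frac{Crp\,\pi'\|a\|}K\le\epsilon^{\gamma/5}\sqrt{\frac{\mu_0(1-\mu_0)}n}.$$
By Markov's inequality, with probability at least $1-e^{-2r}$,
$$|\mu-\mu_0|\le\tfrac12\sqrt{\mu_0(1-\mu_0)/n}. \tag{22}$$
Since $\mu_0(1-\mu_0)\le\mu(1-\mu)+|\mu-\mu_0|$, inequality (22) makes $\mu_0$ a valid answer for $\mathbb P$.

Fix the algorithm's random choices and answer every query with its null mean. This fixes its queries and its output $h$ independently of $(u,v)$. Append $O(1/\epsilon)$ queries whose means are $G_h(t)$, for the multiples $t$ of $\epsilon\pi/2$ in $[0,\pi']$.

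With probability $1-o(1)$, (22) holds for all these queries. The answers are then valid, and $G_h\le G_0^*+\epsilon\pi/2$ on the grid. The curves are 1-Lipschitz and $G_0^*=\pi$ beyond $\pi'$. So (21) fails, and $h$ is not $\epsilon$-optimal. ∎

**Proof of (b).** The likelihood ratio of one example is $1+\mathcal L$, where
$$\mathcal L=f(j,g)\,\frac{y-\theta_j}{\theta_j(1-\theta_j)}$$
on pairs $(j,g)$, and $\mathcal L=0$ on the fixed point. Expand the product over the $n$ examples. Terms indexed by different subsets are orthogonal under $\mathbb P_0^n$, and terms involving more than $r$ examples are orthogonal to $\Phi$. By Cauchy–Schwarz, it suffices to show that
$$\sum_{t=1}^r(6n\pi')^t\ \mathbb E_{(j_i,g_i)}\Big(\mathbb E_{u,v}\prod_{i=1}^tf(j_i,g_i)\Big)^2=o(1). \tag{23}$$

If there are $\nu$ singletons, at least $(t-\nu)/2$ indices repeat an earlier one. This has probability at most $2^t(r/K)^{(t-\nu)/2}$. Since $p^2\le\sqrt{r/K}$, we get $\mathbb E\,p^{2\nu}\le(4\sqrt{r/K})^t$. By Lemma 6, the $t$-th term of (23) is at most
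$$\big(Cn\pi p^2\sqrt{r/K}\big)^t+(Cn\pi)^t\varsigma.$$
The first base is at most $\epsilon^{\gamma/2-o(1)}$, and $\varsigma=Q^{-\omega(r)}$. This proves (23).

Finally, under $\mathbb P_0$ every scorer has $G_h\le G_0^*$, whereas a successful learner under $\mathbb P$ satisfies (21). The marginal is known, so the top sets of $h$ can be located by simulation. By the Dvoretzky–Kiefer–Wolfowitz inequality, $O(\epsilon^{-2})$ fresh positives estimate $G_h$ uniformly within $\epsilon\pi/4$ with probability $0.99$. Comparing this estimate with $G_0^*$ distinguishes the two cases. ∎
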